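# An Uncertainty Principle for t-Manifolds: Structure Shared by Two Incoherent Transforms Is Low-Rank

Claude

*Autonomous unpublished manuscript*

Wang et al. [1] replace low tubal rank by a nonlinear hypothesis: after a fixed orthogonal transform, each slice of the data lies near a low-dimensional manifold. The transform is chosen in advance, and the choice can conflict with other beliefs about the data. For example, the classical assumption that every frame of a video lies near a manifold is also a t-manifold hypothesis, for the identity transform. This raises two questions: **(Q1)** which data can lie near t-manifolds for two different transforms; and **(Q2)** how do two such t-manifolds intersect?

We answer both for every pair of incoherent transforms, such as the identity and the DCT. Suppose the $c$ slices have metric entropy at most $K$ in one domain and $K'$ in the other. Then the data lie near a union of $e^{\delta c}$ affine models, each using a single subspace of dimension $r$ for all slices, with

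$$r\cdot\delta\ \lesssim\ \mu^2\,K\,K' .$$

Here $\mu$ is the coherence of the transforms, $c$ is assumed large, and a logarithmic factor in the accuracy is suppressed. The bound is independent of the ambient dimension, needs no distributional assumption, and is optimal up to logarithms. One t-manifold hypothesis alone allows the rank to be exponential in $K$.

Section A fixes notation and reviews earlier work. Section B proves the inequality above and resolves **Q1**. Section C resolves **Q2** with an exact version that needs no bound on reach or volume. Section D proves optimality, and Section E draws consequences for tensor modeling.

## A Preliminaries and Related Works

### A.1 Preliminaries of t-Manifolds

**t-Vectors and t-Manifolds** We write $x\in\mathbb K_c^d$ as $(x_1,\dots,x_c)$ with $x_j\in\mathbb R^d$. An orthogonal $c\times c$ matrix $M$ acts by $[Mx]_k=\sum_jM_{kj}x_j$. We use the per-slice normalization

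$$\langle x,y\rangle=\frac1c\sum_j x_j\cdot y_j,\qquad \|x\|^2=\langle x,x\rangle .$$

We take t-manifolds in the product form used for testing and fitting in [1]:

$$\mathcal M=\{x:\ [Mx]_k\in\mathcal M_k\ \text{ for all }k\in[c]\}.$$

The slices $\mathcal M_k\subset\mathbb R^d$ are submanifolds and may differ from one another. In Section B they may be arbitrary nonempty compact sets. If they are affine subspaces of dimension at most $r$, then $\mathcal M$ is an *affine t-module of rank $r$*, the model underlying low tubal rank [2].

**Slice Entropy** For $K\ge1$, we say that $\mathcal M$ has *slice entropy at most $K$ at scale $\epsilon$* if every slice contains an $\epsilon$-net of at most $e^K$ points. For closed $p$-dimensional slices of reach at least $\epsilon$ and volume at most $\mathrm{vol}$, the volume estimate of [4] gives

$$K\le\max\{1,\ \log \mathrm{vol}+p\log(2\sqrt p/\epsilon)\}.$$

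Thus $K$ is essentially the intrinsic dimension. Logarithms and information quantities use base $e$ unless indicated.

**Flats** A *flat of rank $r$* is a set

$$a+V^c=\{x:\ x_j-a_j\in V\ \text{ for all }j\},$$

where $a\in\mathbb K_c^d$ and $V\subset\mathbb R^d$ is a linear subspace of dimension at most $r$. Since $MV^c=V^c$, a flat is an affine t-module of rank $r$ for *every* transform.

**Coherence** Throughout, $\mathcal M$ and $\mathcal M'$ are t-manifolds for orthogonal transforms $M$ and $M'$, and

$$Q=M'M^\top,\qquad \mu=\sqrt c\,\max_{k,j}|Q_{kj}|\in[1,\sqrt c].$$

Against the identity, the Walsh–Hadamard transform has $\mu=1$ and the DCT has $\mu\le\sqrt2$. The isometry $x\mapsto Mx$ preserves flats, so in all proofs we assume $M=I$ and $M'=Q$.

### A.2 Related Work

**Manifold Hypotheses for Tensors** Wang et al. [1] extend the test of Fefferman, Mitter and Narayanan [3] to t-manifolds by treating the slices of one fixed transform separately. Unions of t-modules were proposed earlier as a clustering model [5]. Our results derive a model of this second kind from two hypotheses of the first kind.

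**Uncertainty Principles** The inequalities of Donoho and Stark [6] and Elad and Bruckstein [7] give $|\operatorname{supp}x|\,|\operatorname{supp}Qx|\ge c/\mu^2$ for $x\neq0$. Later work treats block sparsity [8], generic sparse signals [9], and the separation of signals of low description complexity [10]. Support inequalities give no information when all slices are nonzero in both domains, which is the usual situation on a t-manifold. We know of no earlier structure theorem for that situation.

**Identifiability of Transforms** Independent component analysis singles out a transform through the independence of its components [11]. Recent work allows dependence by using several data distributions [12]. Here the only assumptions are geometric, and slices may depend on one another arbitrarily.

**Sources of the Techniques** Lemma 1 is a two-family form of the pinning lemma of Montanari [13] and Raghavendra and Tan [14]. Using pinning to control a quadratic form is familiar from mean-field approximation [15]. Lemma 5 is a form of the scaling theorems of Forster [16] and Bennett, Carbery, Christ and Tao [17], whose compactness argument we follow. Dvir and Hu [18] use such scalings to bound dimensions in subspace arrangements. Studying functional relations through their lowest-order terms, as in Section C, comes from web geometry [19]. We prove all the lemmas we use.

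## B Theoretical Analysis for Data Near Two t-Manifolds

This section addresses **Q1**:

*If tensor data are close to a t-manifold in each of two incoherent domains, what must they look like?*

Define

$$Z_\epsilon=\{x:\ \operatorname{dist}(x,\mathcal M)\le\epsilon,\ \operatorname{dist}(x,\mathcal M')\le\epsilon\}.$$

**Theorem 1 (Uncertainty principle for t-manifolds).** *Let $0<\epsilon\le1/2$, $L=\lceil\log_2(1/\epsilon)\rceil$ and $\delta>0$. Let $\mathcal M$ and $\mathcal M'$ have slice entropies at most $K$ and $K'$ at scale $\epsilon$, and let the slices of $\mathcal M$ lie in the unit ball. Assume*

$$\sqrt c\ \ge\ 2^{17}\mu\,KK'(K+K')^2L^3/\delta^3. \tag{1}$$

*Then there are at most $e^{\delta c}$ flats of rank*

$$r=2^{17}\,\frac{\mu^2KK'L^2}{\delta} \tag{2}$$

*such that every point of $Z_\epsilon$ is within $66\epsilon$ of one of them.*

Describing a point of $\mathcal M$ to accuracy $\epsilon$ can take $Kc$ nats. With $\delta=\alpha K$, a fraction $\alpha$ of this budget suffices to reduce any point of $Z_\epsilon$ to a $d\times c$ matrix of rank $O(\mu^2K'L^2/\alpha)$. The remaining error has the same order as the error in the hypotheses.

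### B.1 General Strategy of the Proof

1. *Decoupling the two domains.* After a few frequency slices are fixed, a typical original slice carries very little information about a typical frequency slice.
2. *From information to correlation.* Nearly independent vectors have a very small expected inner product if one of them is spread over many directions.
3. *Parseval's identity.* The variance of the data is a sum of these inner products, weighted by the entries of $Q$. Most of the variance must therefore lie in few directions.
4. *Iteration.* Projecting out a common subspace commutes with $Q$ and does not enlarge the nets. We can repeat the argument until the error is $O(\epsilon)$.

### B.2 Information-Theoretic Lemmas

A *$(K,K')$-family* is a nonempty set $\mathcal P$ of pairs $(u,v)\in\mathbb K_c^d\times\mathbb K_c^d$ on which each $u_j$ takes at most $e^K$ values and each $v_k$ takes at most $e^{K'}$ values. In particular, $|\mathcal P|\le e^{(K+K')c}$. We write $I(\cdot\,;\cdot)$ for mutual information.

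**Lemma 1 (Decoupling the two domains).** *Let $\mathcal P$ be a $(K,K')$-family and $\gamma>0$. There is $\mathcal P_1\subset\mathcal P$ with $|\mathcal P_1|\ge\frac14e^{-\gamma c/4}|\mathcal P|$ such that a uniformly random pair in $\mathcal P_1$ satisfies*

$$\sum_{j,k}I(u_j;v_k)\le cJ,\qquad J:=8KK'/\gamma .$$

*Proof.* Let $(u,v)$ be uniform on $\mathcal P$, and put $m=\lfloor\gamma c/(4K')\rfloor+1$. For all indices $j,k_1,\dots,k_m$, the chain rule gives

$$\sum_{t=0}^{m-1}I(u_j;v_{k_{t+1}}\mid v_{k_1},\dots,v_{k_t})\le H(u_j)\le K .$$

Sum over $j$ and average over independent uniform $k_1,\dots,k_m\in[c]$. We obtain $t\le m-1$ and a tuple $W=(v_{k_1},\dots,v_{k_t})$ with

$$\sum_{j,k}I(u_j;v_k\mid W)\le c^2K/m\le cJ/2 .$$

By Markov's inequality, the values $w$ with $\sum_{j,k}I(u_j;v_k\mid W=w)>cJ$ have total probability at most $1/2$. Since $W$ takes at most $e^{\gamma c/4}$ values, those of probability below $\frac14e^{-\gamma c/4}$ have total probability at most $1/4$. Choose $w$ of neither kind and set $\mathcal P_1=\{W=w\}$. $\square$

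Pinsker's inequality would now bound each correlation by $O(\sqrt I)$, with no gain from high rank. The next lemma supplies that gain.

**Lemma 2 (Correlation of nearly independent vectors).** *Let $\phi,\zeta$ be finitely valued random vectors of mean zero, with $|\phi|\le b$, $|\zeta|\le b'$ and $I(\phi;\zeta)\le I$. Then*

$$|\mathbb E\,\phi\cdot\zeta|\le2\sqrt{I\,\operatorname{tr}(\operatorname{Cov}\phi\,\operatorname{Cov}\zeta)}+bb'I .$$

*Proof.* Let $P$ be the joint law and $P'$ the product of the marginals. From $-\log t\ge1-t$ we get

$$I\ \ge\ -2\sum P\log\sqrt{P'/P}\ \ge\ 2-2\sum\sqrt{PP'}\ =\ \sum(\sqrt P-\sqrt{P'})^2 .$$

Under $P'$, the function $f=\phi\cdot\zeta$ has mean zero and second moment $\operatorname{tr}(\operatorname{Cov}\phi\operatorname{Cov}\zeta)$. Sum $f$ against the identity

$$P-P'=2\sqrt{P'}\,(\sqrt P-\sqrt{P'})+(\sqrt P-\sqrt{P'})^2 .$$

Bound the first term by Cauchy–Schwarz and the second by $|f|\le bb'$. $\square$

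**Lemma 3 (Halving the error).** *Let $0<\gamma\le K+K'$ and $\sqrt c\ge2^{17}\mu KK'(K+K')^2/\gamma^3$. Let $\mathcal P$ be a $(K,K')$-family in which $\|u\|\le1$ and $\|Qu-v\|\le1/16$. Then there are at most $e^{\gamma c}$ flats of rank $r_0=2^{17}\mu^2KK'/\gamma$ such that every $u$ occurring in $\mathcal P$ is within $1/2$ of one of them.*

*Proof.* Put $\theta=\gamma/(K+K')\le1$, $T=8/\theta$ and $\beta=T^{-2}$.

*Step 1): Fixing the large slices.* We have $\|u\|\le1$ and $\|v\|\le2$. Hence at most $\beta c$ indices satisfy $|u_j|>T$, and at most $\beta c$ satisfy $|v_k|>2T$. Record these two index sets and the values of the slices on them. The number of possible records is at most

$$(e/\beta)^{2\beta c}e^{(K+K')\beta c}\le\exp\!\big((K+K')c\,\beta\log(e^2/\beta)\big)\le e^{\gamma c/4}.$$

Here we used $K+K'\ge2$ and $\log(e^2/\beta)\le2T$. Restrict to the most frequent record and then apply Lemma 1. This leaves a subfamily $\mathcal P_1$ of relative size at least $\frac14e^{-\gamma c/2}$.

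Let $(u,v)$ be uniform on $\mathcal P_1$, and set $\xi=u-\mathbb Eu$ and $\zeta=v-\mathbb Ev$. The recorded slices are constant, and centering does not increase second moments. Therefore

$$|\xi_j|\le2T,\quad|\zeta_k|\le4T,\quad\mathbb E\|\xi\|^2\le1,\quad\mathbb E\|\zeta\|^2\le4,\quad\mathbb E\|Q\xi-\zeta\|^2\le16^{-2}.$$

*Step 2): Removing the principal directions.* The matrix $\frac1c\sum_j\operatorname{Cov}\xi_j$ has trace at most $1$. Let $V$ be spanned by its eigenvectors with eigenvalue above $1/r_0$, so that $\dim V\le r_0$. Let $\phi_j$ be the projection of $\xi_j$ onto $V^\perp$, and put $t_{jk}=\operatorname{tr}(\operatorname{Cov}\phi_j\operatorname{Cov}\zeta_k)$. Since $\frac1c\sum_j\operatorname{Cov}\phi_j$ has operator norm at most $1/r_0$,

$$\sum_{j,k}t_{jk}\le4c^2/r_0 .$$

*Step 3): Bounding the remaining variance.* Orthogonality of $Q$ gives

$$\mathbb E\|\phi\|^2=\mathbb E\langle\phi,\xi\rangle=\mathbb E\langle Q\phi,Q\xi-\zeta\rangle+\frac1c\sum_{j,k}Q_{kj}\,\mathbb E\,\phi_j\cdot\zeta_k. \tag{3}$$

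The first term on the right is at most $1/16$. By data processing, $I(\phi_j;\zeta_k)\le I_{jk}:=I(u_j;v_k)$. Lemma 2 and Cauchy–Schwarz bound the second term by

$$\frac{\mu}{c^{3/2}}\sum_{j,k}\Big(2\sqrt{I_{jk}t_{jk}}+8T^2I_{jk}\Big)\le4\mu\sqrt{\frac J{r_0}}+\frac{8\mu T^2J}{\sqrt c}\le\frac1{32}+\frac1{32}.$$

Thus $\mathbb E\|\phi\|^2\le1/8$. Now $\|\phi\|=\operatorname{dist}(u,\mathbb Eu+V^c)$, so at least half of $\mathcal P_1$ lies within $1/2$ of this flat.

*Step 4): Covering the family.* One flat has captured a fraction at least $\frac18e^{-\gamma c/2}$ of $\mathcal P$. The argument applies to every nonempty subfamily, so we remove the captured pairs and repeat. Since $|\mathcal P|\le e^{(K+K')c}$, nothing remains after at most $9(K+K')c\,e^{\gamma c/2}$ rounds.

Finally, $KK'\ge(K+K')/2$ and the hypothesis give $\sqrt c\ge2^{16}\theta^{-3}$. Hence $y=\gamma c$ satisfies $y\ge2^{32}/\theta$, and $9(K+K')c=9y/\theta\le y^2\le e^{y/2}$. The number of rounds is therefore at most $e^{\gamma c}$. $\square$

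### B.3 Final Proof of Theorem 1

**Step 1: Discretization.** Assume $Z_\epsilon\ne\emptyset$, and choose $\epsilon$-nets in all slices. For each $x\in Z_\epsilon$ there are t-vectors $u$ and $v$, with slices in the nets for $\mathcal M$ and $\mathcal M'$ respectively, such that $\|x-u\|\le2\epsilon$ and $\|Qx-v\|\le2\epsilon$. These pairs form a $(K,K')$-family with

$$\|u\|\le1,\qquad\|Qu-v\|\le4\epsilon .$$

If $\delta\ge K$, the points $u$ themselves serve as flats. Otherwise put $\gamma=\delta/L$. Then (1) is the condition on $c$ in Lemma 3.

**Step 2: Induction on scales.** We construct, for $i=0,1,\dots$, at most $e^{i\gamma c}$ flats of rank $ir_0$ such that every $u$ is within $2^{-i}$ of one of them. For $i=0$, take $\{0\}$.

Suppose this has been done for $i$, and that $\rho=2^{-i}\ge64\epsilon$. Consider the pairs assigned to one flat $a+V^c$. Let $P$ project every slice onto $V^\perp$, and define

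$$\tilde u=P(u-a)/\rho,\qquad\tilde v=P(v-Qa)/\rho .$$

Each $\tilde u_j$ is a function of $u_j$, and each $\tilde v_k$ is a function of $v_k$. The new pairs therefore form a $(K,K')$-family. We have $\|\tilde u\|\le1$, and because $P$ commutes with $Q$,

$$\|Q\tilde u-\tilde v\|\le4\epsilon/\rho\le1/16 .$$

Apply Lemma 3. If $\tilde u$ is within $1/2$ of $\tilde a+\tilde V^c$, then $u$ is within $\rho/2$ of $a+\rho\tilde a+(V+\tilde V)^c$. This completes the inductive step.

**Step 3: Conclusion.** Stop at the first $i$ with $2^{-i}<64\epsilon$. Then $i\le L$, so there are at most $e^{\delta c}$ flats, of rank $Lr_0=r$. Every $x\in Z_\epsilon$ is within $64\epsilon+2\epsilon$ of one of them. $\square$

**Remark 1 (The DFT).** With Hermitian inner products and covariances, the same proof applies to unitary $Q$ and slices in $\mathbb C^d$. The DFT has $\mu=1$.

### B.4 Weakly Incoherent Transforms

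If the entries of $Q$ are small but much larger than $c^{-1/2}$, the rank (2) is large. Section D shows that this is unavoidable for a common subspace. The *tubal* rank, however, stays bounded.

**Theorem 2 (Low tubal rank under weak incoherence).** *Let $\mathcal M,\mathcal M'$ have slices in the unit ball and slice entropies at most $K,K'$ at scale $\epsilon$. Let $\delta>0$, $r\ge1$, $J=2KK'/\delta$ and $\nu=\max|Q_{kj}|$. There are at most $9(K+K')c\,e^{\delta c}$ affine t-modules of rank $r$ for $M$ such that every point of $Z_\epsilon$ is within*

$$8\epsilon+3(J/r)^{1/4}+4\sqrt{\nu J}$$

*of one of them.*

*Proof.* Discretize as above and apply Lemma 1 with $\gamma=4\delta$. Center the resulting random pair to get $\xi,\zeta$. Their slices have norm at most $2$ and variance at most $1$.

Let $V_j$ be spanned by the eigenvectors of $\operatorname{Cov}\xi_j$ with eigenvalue above $1/r$, and let $\phi_j$ be the projection of $\xi_j$ onto $V_j^\perp$. Then $\dim V_j\le r$ and $t_{jk}\le1/r$. Put $D=\mathbb E\|\phi\|^2$. Identity (3), Lemma 2 and $\sum Q_{kj}^2=c$ give

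$$D\le4\epsilon\sqrt D+2\sqrt{J/r}+4\nu J,\qquad\text{so}\qquad D\le16\epsilon^2+4\sqrt{J/r}+8\nu J .$$

At least half of the subfamily is within $\sqrt{2D}$ of $\mathbb Eu+\prod_jV_j$. This is a fraction at least $\frac18e^{-\delta c}$ of the family. Repeat as in Step 4 of Lemma 3, and add the discretization error $2\epsilon$. $\square$

## C Theoretical Analysis for Exact Intersections

For fixed $c$, condition (1) prevents us from letting $\epsilon\to0$ with $\delta$ fixed, and the rank (2) also grows with $L$. We therefore treat **Q2** by a separate argument, in which dimension replaces entropy.

*How large can the intersection of two t-manifolds be, and what is its shape?*

**Theorem 3 (Structure of the intersection).** *Let all slices of $\mathcal M$ and $\mathcal M'$ be smooth submanifolds of dimension at most $p$, where $p\ge1$. Let $Z\subset\mathcal M\cap\mathcal M'$ be a smooth submanifold of $\mathbb K_c^d$, and let $s>4\mu p^3\sqrt c$. Then every point of an open dense subset of $Z$ has a neighborhood in $Z$ with a foliation of codimension at most $s$, each leaf of which lies in a flat of rank*

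$$r=4\mu^2p^3c/s .$$

### C.1 Proof Strategy

The leaves are obtained by fixing a few slices. We choose them so that the differentials of the other slices are not crowded into any subspace. In a suitable inner product, these differentials are then almost pairwise orthogonal.

Each linear functional on $\mathbb R^d$ gives a relation between the two domains. We show that there are few such relations at first order and none that begin at second order. The first fact bounds the span of the tangent directions. The second shows that this span is constant along a leaf.

### C.2 Linear-Algebraic Lemmas

Call subspaces $N_i$ of a finite-dimensional real vector space *$\Lambda$-balanced* if

$$\sum_i\dim(N_i\cap U)\le\Lambda\dim U\qquad\text{for every subspace }U. \tag{4}$$

**Lemma 4 (Balancing by a quotient).** *Let $N_1,\dots,N_{2c}\subset E$ have dimension at most $p$, and let $\Lambda>0$. There is $A\subset[2c]$ such that $N_A=\sum_{i\in A}N_i$ has dimension at most $2p^2c/\Lambda$ and the images $\bar N_i$ in $E/N_A$ are $\Lambda$-balanced.*

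*Proof.* Start with $A=\emptyset$. If $U$ violates (4), replace it by the span of the spaces $\bar N_i\cap U$, which also violates (4). Choose a basis of $U$ from these spaces, and add the corresponding indices to $A$.

This raises $\dim N_A$ by at most $p\dim U$. It sends $U$ to zero, so it lowers $\sum_i\dim\bar N_i$ by more than $\Lambda\dim U$. The latter sum is initially at most $2pc$. Hence the process stops with $\dim N_A\le2p^2c/\Lambda$. $\square$

**Lemma 5 (Choice of inner product).** *If $N_i\subset E$ are $\Lambda$-balanced, then $E$ has an inner product whose orthogonal projections $\Pi_i$ onto $N_i$ satisfy $\sum_i\Pi_i\preceq2\Lambda\,\mathrm{Id}$.*

*Proof.* Identify $E$ with $\mathbb R^n$, discard zero subspaces, and let the columns of $B_i$ be a basis of $N_i$. On the matrices $0\prec G\preceq\mathrm{Id}$, consider

$$\Psi(G)=\sum_i\log\det(B_i^\top GB_i)-2\Lambda\log\det G .$$

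We first show that $\Psi$ attains its minimum. Call a tuple of sets $S_i\subset[n]$ admissible if $|S_i|=\dim N_i$ and $\sum_i|S_i\cap[m]|\le\Lambda m$ for all $m$.

Given an orthogonal matrix $O$, let $U_m$ be the span of its first $m$ columns. Let $S_i$ be the set of $m$ at which $\dim(N_i\cap U_m)$ increases. This tuple is admissible by (4). The minor of $O^\top B_i$ on the rows $S_i$ is nonzero, because a basis adapted to the spaces $N_i\cap U_m$ makes it triangular. Consequently

$$O\mapsto\max_{(S_i)\text{ admissible}}\ \prod_i\det\big((O^\top B_i)_{S_i}\big)^2$$

is continuous and positive. By compactness it is at least some $\kappa>0$.

Write $G=O\operatorname{diag}(e^{-t_l})O^\top$ with $t_1\ge\dots\ge t_n\ge0$. For an admissible tuple, summation by parts gives $\sum_i\sum_{l\in S_i}t_l\le\Lambda\sum_lt_l$. The Cauchy–Binet formula then yields

$$\Psi(G)\ge\log\kappa+\Lambda\sum_lt_l .$$

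The sublevel sets of $\Psi$ are therefore compact, and a minimizer $G$ exists.

Use the inner product defined by $G$. For any $w$, the matrix $G-\tau Gww^\top G$ is feasible for small $\tau\ge0$. The derivative of $\Psi$ along this path at $\tau=0$ is $2\Lambda|w|_G^2-\sum_i|\Pi_iw|_G^2$, and it must be nonnegative. $\square$

**Lemma 6 (Relations of first and second order).** *Let $N_1,\dots,N_c,N'_1,\dots,N'_c\subset E$ be $\Lambda$-balanced and of dimension at most $p$.*

1. *The tuples $(\omega_j)$ with $\omega_j\in N_j$ for all $j$ and $\sum_jQ_{kj}\omega_j\in N'_k$ for all $k$ form a space of dimension at most $2\mu^2p\Lambda$.*
2. *Suppose $2\mu p\Lambda<\sqrt c$. If $q_j\in N_j\otimes N_j$ and $q'_k:=\sum_jQ_{kj}q_j\in N'_k\otimes N'_k$ for all $j,k$, then every $q_j$ is zero.*

*Proof.* Use the inner product of Lemma 5, and set $a_{jk}=\operatorname{tr}(\Pi_j\Pi'_k)\ge0$. Every row sum and column sum of $(a_{jk})$ is at most $2p\Lambda$.

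The space in the first claim is the intersection of the ranges of two orthogonal projections on $E^c$, namely $\bigoplus_j\Pi_j$ and $Q^\top(\bigoplus_k\Pi'_k)Q$. Its dimension is at most the trace of their product, which equals

$$\sum_{j,k}Q_{kj}^2a_{jk}\le2\mu^2p\Lambda .$$

For the second claim, note that

$$|\langle q_j,q'_k\rangle|\le\|\Pi_j\Pi'_k\|_{\rm op}^2\,|q_j||q'_k|\le\tfrac12a_{jk}(|q_j|^2+|q'_k|^2).$$

Since $Q$ is orthogonal,

$$\sum_j|q_j|^2=\sum_k|q'_k|^2=\sum_{j,k}Q_{kj}\langle q_j,q'_k\rangle\le\frac{2\mu p\Lambda}{\sqrt c}\sum_j|q_j|^2 .$$

This forces $q=0$. $\square$

When $\dim E=1$, the trace estimate above is the support inequality of [6, 7].

### C.3 Final Proof of Theorem 3

Put $\Lambda=2p^2c/s$. Then $2\mu^2p\Lambda=r$ and $2\mu p\Lambda<\sqrt c$.

**Step 1: Generic points.** Define maps $Z\to\mathbb R^d$ by $F_j(x)=x_j$ and $F_{c+k}(x)=[Qx]_k$. Each has rank at most $p$. For $A\subset[2c]$, write $F_A=(F_i)_{i\in A}$ and

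$$V_A(z)=\sum_{j\le c}d_zF_j(\ker d_zF_A)\subset\mathbb R^d .$$

The rank of a smooth bundle map is locally constant on an open dense set. Applying this finitely many times gives an open dense $Z_0\subset Z$ on which all the ranks of the $F_A$ and all the dimensions of the $V_A$ are locally constant.

**Step 2: The foliation.** Fix $z_0\in Z_0$. Apply Lemma 4 to the spaces

$$N_i=\{d_{z_0}(\ell\cdot F_i):\ell\in\mathbb R^d\}\subset T^*_{z_0}Z ,$$

and let $A$ be the resulting set. By the constant rank theorem, the fibers of $F_A$ foliate a neighborhood of $z_0$ with connected leaves and codimension $\dim N_A\le s$.

At a point $z$ of this neighborhood, $T_z^*Z/N_A(z)$ is the cotangent space of the leaf. The spaces $\bar N_i(z)$ have the constant dimensions $\operatorname{rank}F_{A\cup\{i\}}-\operatorname{rank}F_A$, so they vary continuously. They remain $\Lambda$-balanced near $z_0$. Indeed, violating subspaces at points tending to $z_0$ would have a convergent subsequence, and intersection dimensions cannot drop in the limit. Shrink the neighborhood accordingly.

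**Step 3: The rank bound.** Fix a leaf $\mathcal F$ and $z\in\mathcal F$, restrict all maps to $\mathcal F$, and write $V=V_A$. The linear map $\ell\mapsto(d_z(\ell\cdot F_j))_{j\le c}$ takes values in the space of Lemma 6(1). Its kernel is $V(z)^\perp$. Hence $\dim V(z)\le r$.

**Step 4: Constancy along the leaf.** Let $\ell\perp V(z)$. All $2c$ functions $\ell\cdot F_i$ have a critical point at $z$, so their Hessians at $z$ are well defined.

Each $F_i$ has constant rank on $\mathcal F$. It therefore factors locally through a submersion whose coordinate differentials span $\bar N_i$. It follows that the Hessian of $\ell\cdot F_i$ lies in $\bar N_i\otimes\bar N_i$. These Hessians are related by $Q$, so they vanish by Lemma 6(2).

Thus $Y(XF_j)\in V$ at every point of $\mathcal F$, for all vector fields $X,Y$ on $\mathcal F$. Choose a local frame $e_1,\dots,e_m$ of $V$ among the functions $XF_j$. Every derivative of $e_1\wedge\dots\wedge e_m$ is a multiple of this product, so $V$ is constant on $\mathcal F$. Each $dF_j$ takes values in this fixed subspace. Hence $\mathcal F\subset z+V^c$. $\square$

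## D Optimality of the Bounds

*Can the rank be made smaller without using more flats?*

Let $H_m$ be the normalized Walsh–Hadamard matrix of order $m$, so that $H_m^2=\mathrm{Id}$.

**Proposition 1 (Matching lower bound).** *Let $b,p,p'$ be positive integers, and let $m,m',n$ be powers of two with $pm=p'm'$. Put $c=bmm'n$, $d=bpm$ and $Q=\mathrm{Id}_b\otimes H_m\otimes H_{m'}\otimes H_n$, so that $\mu^2=b$. Let $S=\mu^2pp'c/d$. For each of the following statements, there are t-manifolds $\mathcal M,\mathcal M'$ with slices of dimensions $p,p'$ that satisfy it.*

1. *The intersection contains a linear space in which every foliation of an open set by leaves lying in flats of rank $d/2$ has codimension at least $S/2$.*
2. *The slices are unit balls of subspaces. For $\epsilon\le10^{-6}$, at least $\frac12e^{S/3}$ flats of rank $d/2$ are needed to approximate $Z_\epsilon$ within $66\epsilon$.*

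*Proof.* Let $R=pm$. Choose a $p$-to-one map $f:[R]\to[m]$ and a $p'$-to-one map $f':[R]\to[m']$. Let $(w_{il})_{i\le b,\,l\le R}$ be an orthonormal basis of $\mathbb R^d$. Consider the space $E\subset\mathbb R^c\otimes\mathbb R^d$ of all

$$x=\sum_{i,l}\big(e_i\otimes e_{f(l)}\otimes H_{m'}e_{f'(l)}\otimes z_{il}\big)\otimes w_{il},\qquad z_{il}\in\mathbb R^n .$$

Its dimension is $dn=S$. A slice of $x$ with index $(i,a,\cdot,\cdot)$ lies in $\operatorname{span}\{w_{il}:f(l)=a\}$, which has dimension $p$. A slice of $Qx$ with index $(i,\cdot,a',\cdot)$ lies in $\operatorname{span}\{w_{il}:f'(l)=a'\}$, which has dimension $p'$.

*First claim.* Take these subspaces as slices. Vectors of a subspace $V$ are determined by some $\dim V$ of their coordinates in the basis $(w_{il})$. Hence $\dim(E\cap V^c)\le n\dim V\le S/2$ when $\dim V\le d/2$.

*Second claim.* Take the unit balls of these subspaces as slices. Let $X$ be an isotropic centered Gaussian vector in $E$ with $\mathbb E\|X\|^2=\sigma^2$, where $\sigma=16\cdot66\epsilon$. In either domain, each slice has second moment $\sigma^2$ and fourth moment at most $3\sigma^4$. Since $(t-1)_+\le t^2/4$, the expected squared distance to either t-manifold is at most $3\sigma^4/16\le\epsilon^2/4$. Thus $\Pr(X\in Z_\epsilon)\ge1/2$.

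Fix a flat $a+V^c$ with $\dim V\le d/2$. Slice-wise projection onto $V^\perp$ is a contraction on $E$, and its squared singular values sum to $n(d-\dim V)\ge S/2$. At least $k=\lceil S/3\rceil$ of its singular values are therefore at least $1/2$.

If $X$ is within $66\epsilon$ of the flat, the corresponding $k$ standard Gaussian coordinates lie in a fixed ball of radius $\sqrt S/8\le\sqrt{3k}/8$. Comparing with Lebesgue volume, a ball of radius $t\sqrt k$ has Gaussian measure at most $(t\sqrt e)^k$. Since $\sqrt{3e}/8<e^{-1}$, each flat captures probability at most $e^{-S/3}$. $\square$

**Remark 2 (Comparison with the upper bounds).** In the second claim, one can take $K=p\log(3/\epsilon)$ and $K'=p'\log(3/\epsilon)$. Let $\delta=S/(4c)$, which does not depend on $n$. For large $n$, condition (1) holds, and any approximation by $e^{\delta c}$ flats needs rank greater than $\mu^2pp'/(8\delta)$. Theorem 1 is thus optimal in $\mu,K,K'$ and $\delta$ simultaneously, up to a factor $O(\log^4(1/\epsilon))$.

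The first claim shows that Theorem 3 is optimal up to a factor $O(p)$, and so up to an absolute constant for curves. We do not know whether this factor of $p$ can be removed.

**Example 1 (The threshold $\sqrt c$).** Let $c=m^2$ and $Q=H_m\otimes H_m$, and let $\Gamma\subset\mathbb R^d$ be any $p$-manifold. For $y_1,\dots,y_m\in\Gamma$, set $x=\sqrt m\sum_l(e_l\otimes H_me_l)\otimes y_l$. Every slice of $x$ and of $Qx$ equals some $\pm y_l$. This gives an arbitrarily curved intersection of dimension $p\sqrt c$. Hence the restriction on $s$ in Theorem 3 has the correct order in $c$.

## E Modeling Perspectives

**Curved t-Manifolds Barely Meet** A flat is a t-manifold for all transforms at once. Strongly curved t-manifolds behave in the opposite way.

**Corollary 1.** *In the setting of Theorem 3, let $r\ge1$, and suppose that no nonconstant arc in a slice of $\mathcal M$ lies in an affine subspace of dimension $r$. Then*

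$$\dim Z\le4p^3\max\{\mu^2c/r,\ \mu\sqrt c\}.$$

*Proof.* Apply Theorem 3 with any $s$ above this bound. Each slice is constant along each leaf, so the leaves are points and $\dim Z\le s$. $\square$

For example, let the frames lie on connected analytic curves contained in no hyperplane. Any t-manifold of curves in the DCT domain meets this $c$-dimensional family in dimension $O(c/d+\sqrt c)$.

**When a t-Manifold Hypothesis Must Fail** Suppose each frame is likely to escape any fixed low-dimensional subspace, given the earlier frames. Then a manifold hypothesis for the frames rules out a t-manifold hypothesis in every incoherent domain.

**Corollary 2.** *Let $h\ge3$. In the setting of Theorem 1, take $M=I$ and $\delta=h/4$, and let $r$ be given by (2). Let $X$ be a random t-vector such that, for every $j$ and every affine subspace $F\subset\mathbb R^d$ of dimension at most $r$,*

$$\Pr\big(\operatorname{dist}(X_j,F)\le132\epsilon\ \big|\ X_1,\dots,X_{j-1}\big)\le e^{-h}\quad\text{almost surely}.$$

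*Then $\Pr(X\in Z_\epsilon)\le e^{-hc/4}$.*

*Proof.* If $X$ is within $66\epsilon$ of $a+V^c$, then $\operatorname{dist}(X_j,a_j+V)\le132\epsilon$ for at least $3c/4$ indices. A union bound over index sets gives probability at most $2^ce^{-3hc/4}$. Sum over the $e^{hc/4}$ flats and use $\log2\le h/4$. $\square$

**Example 2 (An exponential gap between domains).** The $p$-dimensional torus $\{\bigotimes_{i\le p}(\cos\theta_i,\sin\theta_i)\}\subset\mathbb R^{2^p}$ has entropy $O(p\log(p/\epsilon))$ and contains the standard basis. Let each frame be a basis vector, and suppose no value has conditional probability above $2^{-p/2}$ given the past. The dependence between frames is otherwise arbitrary.

An affine subspace of dimension $r$ is within $1/2$ of at most $4(r+1)/3$ basis vectors. So for $\epsilon\le1/264$, the escape condition of Corollary 2 holds with $h=3$ whenever $r+1\le2^{p/2}/27$. For large $c$, any DCT t-manifold within $\epsilon$ of half of these data must therefore have slice entropy at least $2^{p/2}/\mathrm{poly}(p,\log(1/\epsilon))$.

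**Implications for the Choice of Transform** For data whose frames satisfy the classical manifold hypothesis, a DCT t-manifold model is essentially a mixture of low-rank models. Any variation outside the $r$ common directions must be carried by the mixture label, which holds at most $\delta$ nats per slice. High-rank nonlinear structure with more information than this cannot be visible in two incoherent domains, so a t-manifold model can exploit it only if the transform is adapted to the data.

These results are structural. They require many slices, the constants are not optimized, and we give no efficient procedure for finding the flats.

## References

[1] A. Wang, Y. Qiu, H. Huang, Z. Jin, G. Zhou, Q. Zhao. Towards a geometric understanding of tensor learning via the t-product. *NeurIPS*, 2025.

[2] E. Kernfeld, M. Kilmer, S. Aeron. Tensor–tensor products with invertible linear transforms. *Linear Algebra Appl.* 485, 2015.

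[3] C. Fefferman, S. Mitter, H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29, 2016.

[4] P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39, 2008.

[5] E. Kernfeld, S. Aeron, M. Kilmer. Clustering multi-way data: a novel algebraic approach. arXiv:1412.7056, 2014.

[6] D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.* 49, 1989.

[7] M. Elad, A. Bruckstein. A generalized uncertainty principle and sparse representation in pairs of bases. *IEEE Trans. Inform. Theory* 48, 2002.

[8] Y. Eldar, P. Kuppinger, H. Bölcskei. Block-sparse signals: uncertainty relations and efficient recovery. *IEEE Trans. Signal Process.* 58, 2010.

[9] J. Tropp. The sparsity gap: uncertainty principles proportional to dimension. arXiv:1003.0415, 2010.

[10] E. Riegler, H. Bölcskei. Uncertainty relations and sparse signal recovery. arXiv:1811.03996, 2018.

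[11] P. Comon. Independent component analysis, a new concept? *Signal Processing* 36, 1994.

[12] D. Xu, L. Parkkonen, S. Magliacane, A. Hyvärinen. Identifying dependent components from multi-domain linear mixtures. arXiv:2610.28330, 2026.

[13] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[14] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[15] V. Jain, F. Koehler, A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. *STOC*, 2019.

[16] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65, 2002.

[17] J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.* 17, 2008.

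[18] Z. Dvir, G. Hu. Sylvester–Gallai for arrangements of subspaces. *Discrete Comput. Geom.* 56, 2016.

[19] S. S. Chern, P. Griffiths. Abel's theorem and webs. *Jahresber. Deutsch. Math.-Verein.* 80, 1978.
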